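# The Common Belief That Private Learning Guarantees

Claude

*Autonomous unpublished manuscript*

We study $n\ge2$ agents with a common prior whose private information grows in an arbitrary way. We define a degree of *stable* common belief, which lies within a factor $n$ of the usual degree of common belief, and prove that it converges almost surely to its value under the limit information. Apart from ties and one trivial case, this value is exactly the degree of common belief that is eventually guaranteed by all learning processes with a given limit, up to independent noise. In particular, whatever all agents learn becomes and remains common $p$-belief, under every process, if and only if $p<1/n$. We also prove maximal and crossing inequalities for common belief, and show that its usual degree converges almost surely when the agents share no rare events in the limit. *Journal of Economic Literature* Classification Numbers: C72, D82, D83.

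## 1. INTRODUCTION

This paper asks how much of the martingale convergence theorem survives when the belief of one agent is replaced by the common belief of several. A single Bayesian needs no assumption on his signals. His posteriors converge almost surely, and their limit is the posterior given all that he will ever observe. For common belief there are two kinds of partial answers. Those of the first kind follow beliefs over time, but only for special signal processes. Those of the second kind allow any information, but concern a single date. We give an answer that holds along almost every path of every learning process.

A result of the first kind is the Common Learning Theorem of Monderer and Samet (1995). Their agents start with finite partitions and then observe only public signals. If the events $S_t$ increase to an event of probability one, then for each $p<1$, almost surely, $S_t$ is common $p$-belief at every late date $t$. Cripps, Ely, Mailath, and Samuelson (2008) prove common learning of a parameter from private signals that have finitely many values and are i.i.d. given the parameter. Frick, Iijima, and Ishii (2023) find its speed, and Rospuskova, Tamuz, and Zhang (2026) study a network version of the question. Common learning can fail with infinitely many signal values, with serial dependence, or with private communication (Cripps *et al.*, 2008, 2013; Steiner and Stewart, 2011).

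The basic result of the second kind is the critical path theorem of Kajii and Morris (1997). It says that for $p<1/n$ a very likely event is very likely to be common $p$-belief, whatever the information structure. Ui (2001), Oyama and Takahashi (2020), and Morris, Oyama, and Takahashi (2024) connect such robustness with potential functions. Applied date by date, the critical path theorem gives convergence in probability for events that all agents learn. It does not show that common belief lasts, because the error probabilities need not be summable. Nor does it identify a limit for events that remain uncertain.

We assume only a common prior and perfect recall. Let $c_t$ be the degree to which an event is common belief at date $t$, and let $c_\infty$ be this degree under the limit information. We define a second degree $r_t$, that of stable common belief, and prove that almost surely

$$r_t\to r_\infty\qquad\text{and}\qquad \frac{c_\infty}{n}\le r_\infty\le\liminf_t c_t\le\limsup_t c_t\le c_\infty .$$

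The lower bound $r_\infty$ is the best possible for every limit structure. Fix any $p$ for which the event is not almost surely $p$-believed by all. Then there is a process with the given limit, up to independent noise, under which common $p$-belief eventually fails wherever $r_\infty<p$.

Three further results come from the same method. Common belief satisfies analogues of Doob's maximal and crossing inequalities, with constants that do not depend on the process. If the agents share no rare events in the limit, then $c_t$ itself converges to $c_\infty$. Finally, in supermodular potential games with finitely many actions, the equilibria that maximize the potential converge almost surely, for all but countably many values of a cost parameter.

As an illustration, consider two lenders who audit different parts of a firm. The firm is sound exactly when both audits are clean. A clean audit makes the first lender 90 percent sure of soundness, and the second 60 percent sure. If each receives his result at once, the soundness of a sound firm is common $0.6$-belief. Suppose instead that the results emerge gradually, mixed with noise that may be correlated across the lenders. Then every degree of common belief below

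$$\left(\tfrac1{0.9}+\tfrac1{0.6}\right)^{-1}=0.36$$

is eventually reached and kept. For each degree above $0.36$, the results can emerge in such a way that this degree is eventually never reached.

Stable common belief differs from common belief in one respect. An evident belief must pass a test for each agent separately, and the same states may be counted in the tests of all agents. A stable belief must pass the tests together, with each state counted once. It is found by maximizing the expected potential of an investment game, an idea we take from Ui (2001). The new step is dynamic. Combining the maximizers of successive dates *in chronological order* preserves the potential, up to a controlled error, because anything constructed from earlier information can still be used at a later date. This observation takes the place of the law of iterated expectations.[1]

[1] The lattice arguments at a single date go back to Topkis (1978). For two agents with finite partitions, common belief and stable common belief correspond to the core decomposition and the density decomposition of a weighted graph. The factor 2 between such decompositions is known (Tatti and Gionis, 2015). A nonlinear martingale theorem for a single filtration is due to Andô and Amemiya (1965).

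## 2. THE CONVERGENCE THEOREM

Fix a probability space $(\Omega,\Sigma,\mu)$, with expectation $\mathbb E$, and agents $1,\dots,n$. Events that differ by a null set are identified, and $\bar E$ is the complement of $E$. An *information structure* is a list $\mathcal F=(\mathcal F_1,\dots,\mathcal F_n)$ of sub-$\sigma$-fields of $\Sigma$. For an event $E$ and $0<p\le1$ put

$$B_i^p(E)=\{\mu(E\mid\mathcal F_i)\ge p\},\qquad B^p(E)=\bigcap_iB_i^p(E),\qquad C^p(E)=\bigcap_{k\ge1}(B^p)^k(E).$$

On $C^p(E)$ the event $E$ is *common $p$-belief*.

A *profile* is a list $F=(F_1,\dots,F_n)$ with $F_i\in\mathcal F_i$. Inclusions, set operations, and upper and lower limits of profiles are taken coordinate by coordinate. Write

$$[F]=\bigcap_iF_i,\qquad |F|=\sum_i\mu(F_i),\qquad X^p=(B_1^p(E),\dots,B_n^p(E)).$$

The profile $F$ is *$p$-evident* if $\mu([F]\mid\mathcal F_i)\ge p$ on $F_i$ for each $i$. As in Monderer and Samet (1989), $C^p(E)=[F]$ for the largest $p$-evident subprofile $F$ of $X^p$.[2]

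[2] Put $F^1=X^p$ and $F_i^{k+1}=B_i^p([F^k])$. These profiles decrease, and $[F^k]=(B^p)^k(E)$. Their limit is $p$-evident, and by induction it contains every $p$-evident subprofile of $X^p$.

We call $F$ *$p$-stable* if

$$\mu\Big([F]\cap\bigcup_iD_i\Big)\ge p\,|D|\qquad\text{for every profile }D\subseteq F. \tag{1}$$

If (1) is required only for profiles $D$ with one nonempty coordinate, it says that $F$ is $p$-evident. A sufficient condition for $p$-stability is that there be random *shares* $\theta_i\ge0$ with

$$\sum_i\theta_i\le1_{[F]}\qquad\text{and}\qquad \mathbb E(\theta_i\mid\mathcal F_i)\ge p\ \text{ on }F_i. \tag{2}$$

Indeed, $p|D|\le\sum_i\mathbb E(\theta_i1_{D_i})$, which is at most the left side of (1). Equal shares show that a $q$-evident profile is $(q/n)$-stable. Taking $D=F$ shows that for $p>1/n$ only the empty profile is $p$-stable.

Lemma 1 below shows that $X^p$ has a largest $p$-stable subprofile, $R^p$. Like $C^p(E)$, it decreases with $p$. The *degree of common belief* and the *degree of stable common belief* in $E$ are

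$$c(\omega)=\sup\{p:\omega\in C^p(E)\},\qquad r(\omega)=\sup\{p:\omega\in[R^p]\},$$

where $p$ runs over the rationals in $(0,1]$ and $\sup\varnothing=0$. By the preceding remarks,

$$c/n\le r\le\min\{c,1/n\}. \tag{3}$$

EXAMPLE. Let $n\ge2$, let agent $i$ observe only whether an event $F_i$ occurs, and let $E=\bigcap_iF_i$ have positive probability. Put $q_i=\mu(E\mid F_i)$. The binding case of (1) is $D=F$. Hence on $E$ we have $c=\min_iq_i$ and $r=(\sum_i1/q_i)^{-1}$.

A *learning process* is a sequence of information structures $\mathcal F^0,\mathcal F^1,\dots$ with $\mathcal F_i^t\subseteq\mathcal F_i^{t+1}$. Its limit is given by $\mathcal F_i^\infty=\bigvee_t\mathcal F_i^t$. The signals may be exogenous, or they may come from a dialogue or from the play of a repeated game with private monitoring.

We write $E_t\to E_\infty$ if the indicators of these events converge almost surely. For $t\le\infty$, the symbols $X_t^p,R_t^p,c_t,r_t$ refer to the structure $\mathcal F^t$ and the event $E_t$, and $C_t^p$ is the common belief operator of $\mathcal F^t$. A profile for $\mathcal F^t$ is said to be *of date $t$*.

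THE CONVERGENCE THEOREM. *For every learning process and every sequence $E_t\to E_\infty$, almost surely $r_t\to r_\infty$ and*

$$\frac{c_\infty}{n}\le r_\infty\le\liminf_tc_t\le\limsup_tc_t\le c_\infty .$$

For one agent and a fixed event, both degrees equal the posterior and this is Lévy's theorem. The proof rests on two lemmas about the function

$$\Phi_p(F)=\mu([F])-p|F|.$$

Condition (1) says that $\Phi_p(F)\ge\Phi_p(G)$ for every profile $G\subseteq F$. Since $[F\cup G]\supseteq[F]\cup[G]$ and $[F\cap G]=[F]\cap[G]$,

$$\Phi_p(F\cup G)+\Phi_p(F\cap G)\ge\Phi_p(F)+\Phi_p(G). \tag{4}$$

Changing one coordinate at a time gives

$$|\Phi_p(F)-\Phi_p(G)|\le|F\triangle G|. \tag{5}$$

In particular $\Phi_p$ is continuous along monotone sequences.

LEMMA 1. *Among the subprofiles of $X^p$ there is a largest maximizer $R^p$ of $\Phi_p$. It is the largest $p$-stable subprofile of $X^p$. For every profile $G$ and every $p$-stable profile $F$,*

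$$\Phi_p(G\cup F)\ge\Phi_p(G), \tag{6}$$

$$\Phi_p(G\cap R^p)\ge\Phi_p(G)-|G\setminus X^p|. \tag{7}$$

*Proof.* Inequality (6) follows from (4) and $\Phi_p(F)\ge\Phi_p(F\cap G)$.

Let $M$ be the supremum of $\Phi_p$ over subprofiles of $X^p$, and call $M-\Phi_p(F)$ the deficit of such a profile $F$. By (4) and continuity, the deficit of a countable union is at most the sum of the deficits. Choose $F^k$ with deficit at most $2^{-k}$. Then $\bigcup_{k\ge m}F^k$ has deficit at most $2^{1-m}$, so $\limsup_kF^k$ is a maximizer. Maximizers are closed under countable unions. Hence one of them, $R^p$, maximizes $|F|$, and it contains all the others.

A maximizer is $p$-stable. If $F\subseteq X^p$ is $p$-stable, then $R^p\cup F$ is a maximizer by (6), so $F\subseteq R^p$.

Finally, let $G'=G\cap X^p$. Since $\Phi_p(G'\cup R^p)\le\Phi_p(R^p)$, inequality (4) gives $\Phi_p(G\cap R^p)\ge\Phi_p(G')$. Now (7) follows from (5). ∎

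LEMMA 2. *If $E_t\to E_\infty$ and $0<a<b\le1$, then*

$$\limsup_tR_t^b\subseteq R_\infty^b\subseteq\liminf_tR_t^a .$$

*Proof.* We use two standard facts. First, $\mu(E_t\mid\mathcal F_i^t)\to\mu(E_\infty\mid\mathcal F_i^\infty)$ almost surely (Blackwell and Dubins, 1962, Theorem 2). Hence

$$\limsup_tX_t^b\subseteq X_\infty^b\subseteq\liminf_tX_t^a. \tag{8}$$

Second, every profile of date $\infty$ can be approximated, in the distance $|F\triangle G|$, by profiles of finite date.

Put $U^T=\bigcup_{t\ge T}R_t^b$ and $U=\bigcap_TU^T$. Let $G$ be a profile of finite date $S$, and let $T\ge S$. Add to $G$ the profiles $R_T^b,R_{T+1}^b,\dots$ in this order. When $R_t^b$ is added, the profile built so far is of date $t$, so (6) applies in the structure $\mathcal F^t$. Therefore $\Phi_b(G\cup U^T)\ge\Phi_b(G)$, and letting $T\to\infty$,

$$\Phi_b(G\cup U)\ge\Phi_b(G).$$

By (5) this extends to all $G$ of date $\infty$. Taking $G\subseteq U$ shows that $U$ is $b$-stable for $\mathcal F^\infty$. By (8) we have $U\subseteq X_\infty^b$, so $U\subseteq R_\infty^b$.

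For the second inclusion put

$$W^T=\bigcap_{t\ge T}R_t^a,\qquad Y^T=\bigcap_{t\ge T}X_t^a,\qquad W=\bigcup_TW^T,\qquad Y=\bigcup_TY^T.$$

With $G$ and $T$ as before, set $G^{T-1}=G$ and $G^t=G^{t-1}\cap R_t^a$ for $t\ge T$. By (7), the step at date $t$ lowers $\Phi_a$ by at most $|G^{t-1}\setminus X_t^a|$. The profiles $G^{t-1}\setminus X_t^a$ are disjoint and lie in $G\setminus Y^T$. Thus $\Phi_a(G\cap W^T)\ge\Phi_a(G)-|G\setminus Y^T|$. Letting $T\to\infty$ and approximating again, we get

$$\Phi_a(G\cap W)\ge\Phi_a(G)-|G\setminus Y|$$

for all $G$ of date $\infty$.

Take $G=R_\infty^b$. By (8) the last term vanishes, so $\Phi_a(G\cap W)\ge\Phi_a(G)$. By stability, $\Phi_b(G)\ge\Phi_b(G\cap W)$. The sum of these inequalities is $(b-a)|G\cap W|\ge(b-a)|G|$. Hence $G\subseteq W$. ∎

*Proof of the Convergence Theorem.* Apply Lemma 2 to all rational $a<b$. If $\limsup_tr_t(\omega)>b$, then $\omega\in[R_t^b]$ infinitely often, so $r_\infty(\omega)\ge b$. If $r_\infty(\omega)>b$, then $\omega\in[R_t^a]$ for all large $t$, so $\liminf_tr_t(\omega)\ge a$. Hence $r_t\to r_\infty$ almost surely, and the lower bounds follow from (3).

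For the upper bound, let $F^t$ be the largest $b$-evident subprofile of $X_t^b$. Put $V^T=\bigcup_{t\ge T}F^t$ and $V=\bigcap_TV^T$. On $V_i$ we have, for each $T$,

$$b\le\limsup_t\mu([F^t]\mid\mathcal F_i^t)\le\lim_t\mu([V^T]\mid\mathcal F_i^t)=\mu([V^T]\mid\mathcal F_i^\infty).$$

Letting $T\to\infty$ shows that $V$ is $b$-evident for $\mathcal F^\infty$. By (8), $V\subseteq X_\infty^b$. Thus $\limsup_tC_t^b(E_t)\subseteq C_\infty^b(E_\infty)$ for every rational $b$. ∎

COROLLARY. *Let $p<1/n$ and $E_t\to E$, where $E\in\mathcal F_i^\infty$ for every $i$. Then almost surely on $E$, the event $E_t$ is common $p$-belief at date $t$ for all large $t$.*

*Proof.* On $E$ we have $c_\infty=1$. ∎

The case $E=\Omega$ gives the conclusion of the Common Learning Theorem for $p<1/n$, with neither finite initial information nor public signals. For instance, suppose the agents' forecasts merge almost surely, and let $E_t$ be the event that they are $\varepsilon$-close from date $t$ on. Then this lasting closeness is eventually common $p$-belief. For $p\ge1/n$ some further assumption, such as those of Monderer and Samet, is needed. Section 4 shows that the Corollary is false for every such $p$ when $n\ge2$.

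## 3. COMMON BELIEF AT ALL DATES

A posterior that starts near one is unlikely ever to fall far, and a posterior cannot cross a given interval often. Common belief has both properties, once we allow for the factor $n$. In this section the event $E$ is fixed.

The first result is a critical path theorem that holds for all dates at once.[3] For $n=1$ it is Doob's maximal inequality.

[3] For a single date, a bound of this form is due to Kajii and Morris (1997). The use of a potential to control iterated deletion follows Oyama and Takahashi (2020).

THEOREM 1. *For every learning process and $0<p<1/n$,*

$$\mu\Big(\bigcap_{t\ge0}C_t^p(E)\Big)\ge1-\frac{\mu(\bar E)}{1-np}.$$

*Proof.* Start with $G=(\Omega,\dots,\Omega)$ and prune it at dates $0,1,\dots$ in turn. At date $t$, go through the agents cyclically, infinitely many times. At a turn of agent $i$, remove from $G_i$ the states at which $\mu(E\cap[G]\mid\mathcal F_i^t)<p$. The limit of these steps is a $p$-evident subprofile of $X_t^p$, and the pruning at date $t+1$ starts from it.

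No step lowers $\mu(E\cap[G])-p|G|$. Therefore the profile $G$ that survives all dates satisfies

$$\mu(E)-np\le\mu(E\cap[G])-p|G|\le(1-np)\,\mu([G]).$$

Since $[G]\subseteq C_t^p(E)$ for every $t$, the result follows. ∎

For $p\le q$, let $N_{p,q}(\omega)$ count the *collapses* from common $q$-belief to the absence of common $p$-belief. It is the supremum of the numbers $k$ for which there are dates $s_1<t_1<\dots<s_k<t_k$ with $\omega\in C_{s_l}^q(E)\setminus C_{t_l}^p(E)$ for all $l$.

THEOREM 2. *For every learning process and $0<np<q\le1$,*

$$\mathbb E\,N_{p,q}\le\frac{n^2}{(q-p)(q-np)}.$$

*Proof.* Let $F^t$ be the largest $q$-evident subprofile of $X_t^q$. It is $(q/n)$-stable, so $F^t\subseteq R_t^p$. Let $H^{-1}$ be the empty profile and put

$$H^t=(H^{t-1}\cap R_t^p)\cup F^t.$$

Then $C_t^q(E)\subseteq[H^t]\subseteq C_t^p(E)$.

Say that agent $i$ *enters* at $t$ if $\omega\in H_i^t\setminus H_i^{t-1}$, and *exits* at $t$ if $\omega\in H_i^{t-1}\setminus H_i^t$. Some agent exits during each collapse, and no agent has more exits than entries. Hence $\mathbb E N_{p,q}\le\sum_t|H^t\setminus H^{t-1}|$.

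Apply (7) at level $p$ to the intersection in the definition of $H^t$, and (6) at level $q/n$ to the union. This gives

$$\Phi_p(H^t)-\Phi_p(H^{t-1})\ge\Big(\frac qn-p\Big)|H^t\setminus H^{t-1}|-|H^{t-1}\setminus X_t^p|.$$

Since $\Phi_p(H^{-1})=0$ and $\Phi_p\le1$, summation yields

$$\Big(\frac qn-p\Big)\mathbb E N_{p,q}\le1+\sum_t|H^{t-1}\setminus X_t^p|.$$

The last sum is the expected number of exits at which the exiting agent assigns $E$ a probability below $p$. At his preceding entry he assigned it at least $q$. By Doob's crossing inequality, a martingale in $[0,1]$ makes at most $(1-q)/(q-p)$ such passages in expectation. The right side is therefore at most $1+n(1-q)/(q-p)\le n/(q-p)$. ∎

## 4. COMMON LEARNING IN THE WORST CASE

Suppose we know what each agent will learn in the end, but not how he will learn it. We show that the degree of stable common belief is then all that can be promised.

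Let $\mathcal G$ be an information structure on $\Omega$. Take the product of $\Omega$ with a second probability space, the *noise*, whose $\sigma$-field is $\mathcal N$. We keep the letter $\mu$ for the product measure. A learning process on the product *leads to* $\mathcal G$ if

$$\mathcal G_i\subseteq\mathcal F_i^\infty\subseteq\mathcal G_i\vee\mathcal N\qquad\text{for all }i.$$

Fix $E\in\Sigma$, and let $B^p(E)$, $c$, and $r$ refer to $\mathcal G$. If $\mu(B^p(E))=1$, then by iterated expectations $E$ is common $p$-belief at all dates of every such process. We exclude this trivial case.

THEOREM 3. *Let $n\ge2$, let $\mathcal G$ be any information structure, and suppose $\mu(B^p(E))<1$.*

(a) *Under every process that leads to $\mathcal G$, almost surely on $\{r>p\}$, the event $E$ is common $p$-belief at all large dates.*

(b) *There is a process that leads to $\mathcal G$ and has the following properties. Almost surely on $\{r<p\}$, the event $E$ is common $p$-belief at only finitely many odd dates. If $p\ge1/n$, then $C_t^p(E)=\varnothing$ for every odd $t$. Almost surely on $\{c>p\}$, we have $c_{2k}\to c$.*

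Keeping only the odd dates in (b) gives a process with the same limit in which the failure is permanent. We leave the tie $r=p$ open, except for $p=1/n$.

Two lemmas are needed. The first says that the noise does not affect the limit degrees.

LEMMA 3. *If a process leads to $\mathcal G$, then $c_\infty=c$ and $r_\infty=r$.*

*Proof.* For $S\in\Sigma$ we have $\mu(S\mid\mathcal F_i^\infty)=\mu(S\mid\mathcal G_i)$. Hence the two structures have the same $X^q$ and $C^q(E)$ for every $q$.

Let $R^q$ refer to $\mathcal G$, and let $F\subseteq X^q$ be a profile for $\mathcal F^\infty$. For almost every value of the noise, the section of $F$ is a subprofile of $X^q$ for $\mathcal G$. Moreover, $\Phi_q(F)$ is the average of $\Phi_q$ over these sections. Thus $\Phi_q(F)\le\Phi_q(R^q)$, and equality forces almost every section to lie in $R^q$. Since $R^q$ is itself a profile for $\mathcal F^\infty$, it is the largest maximizer there too. ∎

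The second lemma describes noise under which evidence implies stability.[4] Let $m$ be exponential with rate $\eta>0$, let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, all independent, and put $z_i=m+\xi_i$.

[4] This is the noise of a global game (Carlsson and van Damme, 1993; Frankel, Morris, and Pauzner, 2003). The proof adapts the rank belief argument of Morris, Shin, and Yildiz (2016) to agents who also hold arbitrary other information.

LEMMA 4. *Let $n\ge2$, and let $\mathcal H$ be an information structure with $\bigvee_i\mathcal H_i$ independent of $(m,\xi_1,\dots,\xi_n)$. Let $F$ be $p$-evident for $(\mathcal H_i\vee\sigma(z_i))_i$, with $F_1\subseteq\{z_1>2\}$. Let $G_i$ be the smallest event in $\mathcal H_i$ that contains $F_i$. Then $G$ is $p$-stable for $\mathcal H$. If $p\ge1/n$, then $F$ is empty.*

*Proof.* Define the $\mathcal H_i$-measurable threshold

$$h_i=\inf\{s\in\mathbb Q:\ \mu(F_i\cap\{z_i\le s\}\mid\mathcal H_i)>0\}.$$

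Then $G_i=\{h_i<\infty\}$ and $F_i\subseteq\{z_i\ge h_i\}$. If $z_i\le1$, agent $i$ knows that $z_1\le2$, and so he knows that $[F]$ fails. Thus $F_i\subseteq\{z_i>1\}$ and $h_i\ge1$.

Given $z_i=s>1$, the variable $\xi_i$ has the increasing density $f(u)=\eta e^{\eta u}/(e^\eta-1)$ on $[0,1]$, and the other $\xi_j$ remain independent and uniform. Let $\ell(v)$ be the probability that a uniform variable on $[0,1]$ is at least $v$. Given all the $\mathcal H_j$ and $z_i=s>1$, the probability that $z_j\ge h_j$ for all $j\ne i$ is

$$\varphi_i(s)=\int_0^1f(u)\prod_{j\ne i}\ell(h_j-s+u)\,du.$$

This random function is continuous and nondecreasing in $s$.

Let $\varepsilon>0$. On $F_i\cap\{z_i\le h_i+\varepsilon\}$, evidence and independence give

$$p\le\mathbb E\big(\varphi_i(z_i)\mid\mathcal H_i\vee\sigma(z_i)\big)\le\mathbb E\big(1_{G_i}\varphi_i(h_i+\varepsilon)\mid\mathcal H_i\big).$$

That event has positive $\mathcal H_i$-conditional probability throughout $G_i$. So the last expression is at least $p$ on all of $G_i$. Letting $\varepsilon\to0$,

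$$\mathbb E\big(1_{G_i}\varphi_i(h_i)\mid\mathcal H_i\big)\ge p\quad\text{on }G_i. \tag{9}$$

Put $\theta_i=0$ off $G_i$, and on $G_i$ put

$$\theta_i=\int_0^1\prod_{j\ne i}\ell(h_j-h_i+u)\,du.$$

The product is nonincreasing in $u$ while $f$ is increasing. By Chebyshev's integral inequality, $\theta_i\ge\varphi_i(h_i)$ on $G_i$. Off $[G]$ every $\theta_i$ vanishes. On $[G]$, with the thresholds held fixed, $\theta_i$ is the probability that $h_j-\xi_j$ is largest at $j=i$. Ties have probability zero, so $\sum_i\theta_i=1_{[G]}$. By (9) the shares satisfy (2), and $G$ is $p$-stable.

Suppose $F$ is not empty. Let $h_*<\infty$ be the least of the essential infima of the thresholds, attained by agent $i$. The event $\{h_i<h_*+\varepsilon\}\in\mathcal H_i$ has positive probability, and on it $\varphi_i(h_i)\le\int_0^1f(u)\ell(u-\varepsilon)^{n-1}du$. Use (9) and let $\varepsilon\to0$ to get

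$$p\le\int_0^1f(u)(1-u)^{n-1}du<\frac1n.$$

The last inequality is strict because both factors are strictly monotone. ∎

*Proof of Theorem 3.* Part (a) follows from the Convergence Theorem and Lemma 3.

For (b), rename the agents and choose $p_0<p$ so that $L=\{\mu(E\mid\mathcal G_1)\le p_0\}$ has positive probability. If $\mu(L)=1$, the constant process $\mathcal F^t=\mathcal G$ will do. Assume therefore that $\mu(L)<1$. We construct a process in which agent 1 can never rule out $L$ at a finite date.

The noise consists of the following independent variables:

- points $\omega'$ and $\omega''$ of $\Omega$, with laws $\mu(\cdot\mid L)$ and $\mu(\cdot\mid\bar L)$;
- for each $k\ge1$, zero–one variables $e_k$ and $w_k$, with means $1/3$ and $\beta_k=1/(k+1)$;
- for each $k\ge1$, a vector $z^k$ as in Lemma 4, with rate $\eta_k$ so small that

$$\frac{2\eta_k4^k}{\beta_k\,\mu(L)}<p-p_0. \tag{10}$$

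Let $\omega$ be the true state in $\Omega$. Put $(\omega^-,\omega^+)=(\omega,\omega'')$ on $L$ and $(\omega^-,\omega^+)=(\omega',\omega)$ on $\bar L$. This pair has the same law in both cases. Put $J_k=L\cap\{w_k=1\}$, and call $A_k=J_k\cup\{z_1^k\le2\}$ the $k$th *alarm*. Information arrives as follows.

- At date $0$, each $j\ge2$ learns $\mathcal G_j$. Agent 1 learns the events $\{\omega^-\in S\}$ and $\{\omega^+\in S\}$ for $S\in\mathcal G_1$.
- At date $2k-1$, each $j\ge2$ sees $z_j^k$. Agent 1 sees $0$ if $A_k$ occurs, and $z_1^k$ otherwise.
- At date $2k$, everyone sees $z^k$. Agent 1 also sees $y_k=1_L+e_k \pmod 2$.

The $y_k$ reveal $L$ in the limit, and $L$ tells agent 1 which of $\omega^-,\omega^+$ is the true state. Every signal of agent $i$ is measurable with respect to $\mathcal G_i\vee\mathcal N$. So the process leads to $\mathcal G$.

Let $\lambda_k=\mu(L\mid\mathcal F_1^{2k})$. If $J_l\cap\{z_1^l>2\}$ occurs for some $l\le k$, then $\lambda_k=1$. Otherwise Bayes' rule gives

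$$\frac{\lambda_k}{1-\lambda_k}=\frac{\mu(L)}{\mu(\bar L)}\;2^{\,2(y_1+\dots+y_k)-k}\prod_{l\le k:\ z_1^l>2}(1-\beta_l). \tag{11}$$

In either case $\lambda_k\ge4^{-k}\mu(L)$.

*Odd dates.* Fix $k$, write $\mathcal H=\mathcal F^{2k-2}$, and let $F$ be the largest $p$-evident subprofile of $X_{2k-1}^p$. Since $\mu(z_1^k\le2)\le2\eta_k$, on $A_k$ we have

$$\mu(E\mid\mathcal F_1^{2k-1})\le p_0+\mu(\bar L\mid\mathcal F_1^{2k-1})\le p_0+\frac{2\eta_k}{\beta_k\lambda_{k-1}}<p.$$

The first inequality uses $\mathcal F_1^{2k-1}\subseteq\mathcal G_1\vee\mathcal N$, and the last uses (10). Thus $F_1$ is disjoint from $A_k$.

On $\bar A_k$ the field $\mathcal F_1^{2k-1}$ has the same trace as $\mathcal H_1\vee\sigma(z_1^k)$. Hence $F_1=F_1'\setminus J_k$ for some $F_1'\subseteq\{z_1^k>2\}$ in $\mathcal H_1\vee\sigma(z_1^k)$. Let $D\subseteq F_1'$ belong to the latter field, and let $S$ be either $E$ or $[F]$. Then $D\setminus J_k$ is an $\mathcal F_1^{2k-1}$-measurable subset of $F_1$, and $w_k$ is independent of $D$. Therefore

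$$\mu(S\cap D)\ge p\,\mu(D\setminus J_k)\ge p_k\,\mu(D),\qquad\text{where }p_k=p(1-\beta_k).$$

It follows that $F'=(F_1',F_2,\dots,F_n)$ is $p_k$-evident for $(\mathcal H_i\vee\sigma(z_i^k))_i$, and that each agent $p_k$-believes $E$ on his coordinate of $F'$. As $z^k$ is independent of $E$ and $\mathcal H$ together, $F'\subseteq X_{2k-2}^{p_k}$. Lemma 4 now gives $F'\subseteq R_{2k-2}^{p_k}$. We conclude that

$$r_{2k-2}\ge p_k\quad\text{on }C_{2k-1}^p(E).$$

By the Convergence Theorem and Lemma 3, $r_{2k-2}\to r$, while $p_k\to p$. This proves the first claim.

The profile $F$ itself satisfies the hypotheses of Lemma 4 at level $p$ when $\mathcal H_1$ is replaced by $\mathcal H_1\vee\sigma(J_k)$. Indeed, on $\bar A_k$ agent 1 already knows that $J_k$ did not occur. So $F$ is empty if $p\ge1/n$, which is the second claim.

*Even dates.* Let $q>p$ be rational, and let $F$ now be the largest $q$-evident subprofile of $X^q$ for $\mathcal G$. Then $F_1\subseteq\bar L$. Put

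$$K_k=\{e_1+\dots+e_k\le2k/5\},\qquad\varepsilon_k=2^{-k/5}\mu(L)/\mu(\bar L).$$

By (11), $\lambda_k\le\varepsilon_k$ on $\bar L\cap K_k$. Define a profile $G$ of date $2k$ by

$$G_1=\{\omega^+\in F_1\}\cap\{\lambda_k\le\varepsilon_k\},\qquad G_j=F_j\quad(j\ge2).$$

Then $[F]\cap K_k\subseteq[F]\cap G_1\subseteq[G]$ and $G_1\cap\bar L\subseteq F_1$.

On $G_j$, agent $j\ge2$ assigns probability at least $q$ to $E$, and at least $q\mu(K_k)$ to $[G]$. On $G_1$, agent 1 assigns probability at least $1-\varepsilon_k$ to $F_1$. Conditioning first on $\mathcal G_1\vee\mathcal N$, we see that he assigns at least $q(1-\varepsilon_k)$ to each of $E$ and $[F]$, and hence to $[G]$. So

$$c_{2k}\ge q\min\{\mu(K_k),1-\varepsilon_k\}\quad\text{on }[F]\cap K_k.$$

Almost surely $K_k$ occurs for all large $k$. Therefore $\liminf_kc_{2k}\ge c$ on $\{c>p\}$. The reverse inequality for the upper limit is in the Convergence Theorem. ∎

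Taking $\mathcal G_i=\sigma(E)$ with $0<\mu(E)<1$ shows that the Corollary fails for every $p\ge1/n$.

The factor $n$ in the hypothesis of Theorem 2 cannot be lowered either. Suppose $p\le q<\min\{np,1\}$. In the Example of Section 2, let all $q_i$ equal a number strictly between $q$ and $\min\{np,1\}$. Then $r<p\le q<c$ on $E$. By (b) there is a process with $N_{p,q}=\infty$ almost surely on $E$.

## 5. COMMON LEARNING WITHOUT SHARED RARE EVENTS

The construction above uses unlikely events that several agents nearly recognize together. We now show that without such events nothing is lost. The condition concerns only the limit information, so the order and the speed in which the agents receive it are irrelevant.

An information structure has *no shared rare events* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$\mu(D_i\cap D_j)\le\varepsilon|D|$$

for all $i\ne j$ and every profile $D$ with $|D|\le\delta$.

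THEOREM 4. *If $\mathcal F^\infty$ has no shared rare events and $E_t\to E_\infty$, then $c_t\to c_\infty$ almost surely.*

*Proof.* Fix rationals $0<a<b\le1$, and let $F$ be the largest $b$-evident subprofile of $X_\infty^b$. By the Convergence Theorem it suffices to show that $[F]\subseteq\liminf_tC_t^a(E_t)$.

For a profile $D\subseteq F$ of date $\infty$,

$$\mu\Big([F]\cap\bigcup_iD_i\Big)\ge b|D|-\sum_{i<j}\mu(D_i\cap D_j).$$

Put $\gamma=(b-a)/2$ and $d(G)=|F\setminus G|$. Apply the last inequality to $D=F\setminus G$, and use the hypothesis and (5). We obtain $\delta>0$ such that

$$\Phi_a(G)\le\Phi_a(F)-\gamma\,d(G)+|G\setminus F|\qquad\text{whenever }d(G)\le\delta. \tag{12}$$

Let $\varepsilon>0$. By (8) and approximation, there are a date $T$ and a profile $G$ of date $T$ with

$$|G\triangle F|\le\varepsilon\qquad\text{and}\qquad\Big|G\setminus\bigcap_{t\ge T}X_t^a\Big|\le\varepsilon.$$

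Prune $G$ at dates $T,T+1,\dots$ in turn. At date $t$, first intersect it with $X_t^a$. Then go through the agents as in the proof of Theorem 1, removing at a turn of agent $i$ the set

$$D_i=G_i\cap\{\mu([G]\mid\mathcal F_i^t)<a\}.$$

The limit of the steps at date $t$ is an $a$-evident subprofile of $X_t^a$.

The intersections remove total mass at most $\varepsilon$, and the other steps do not lower $\Phi_a$. Hence throughout the pruning $\Phi_a(G)\ge\Phi_a(F)-2\varepsilon$ and $|G\setminus F|\le\varepsilon$. By (12),

$$d(G)\le\delta\quad\text{implies}\quad d(G)\le3\varepsilon/\gamma. \tag{13}$$

Next we bound the size of a single step. An intersection raises $d$ by at most $\varepsilon$. At a turn of agent $i$,

$$a\,\mu(D_i)\ge\mu([G]\cap D_i)\ge\mu([F]\cap D_i)-d(G)\ge b\,(\mu(D_i)-\varepsilon)-d(G),$$

so $\mu(D_i)\le(d(G)+\varepsilon)/(b-a)$.

If $\varepsilon$ is small enough, a step that starts with $d\le3\varepsilon/\gamma$ therefore ends with $d\le\delta$. By (13) it ends with $d\le3\varepsilon/\gamma$. This bound holds at the start and passes to monotone limits, so it holds for the profile $G$ that survives all dates. Since $[G]\subseteq\bigcap_{t\ge T}C_t^a(E_t)$, the part of $[F]$ outside $\liminf_tC_t^a(E_t)$ has probability at most $3\varepsilon/\gamma$. Let $\varepsilon\to0$. ∎

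The hypothesis is preserved by finite mixtures of priors, so it can be checked conditionally on a parameter with finitely many values. It holds if the agents' signal sequences are independent of one another given the parameter.

It also holds if, given the parameter, the signal vectors are i.i.d. over time with a strictly positive distribution on a finite product set. In that case the hypercontractive inequality of Ahlswede and Gács (1976) gives $\alpha,\alpha'>0$ with $\alpha+\alpha'>1$ such that, conditionally on the parameter,

$$\mu(D_i\cap D_j)\le\mu(D_i)^\alpha\mu(D_j)^{\alpha'}$$

for events determined by the signals of $i$ and of $j$, respectively. The exponents do not depend on the number of signals, so the inequality extends to infinite sequences. For such signals Theorem 4 extends the conclusion of Cripps *et al.* (2008) from the parameter to all events, including those that are never learned.

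## 6. LEARNING AN EQUILIBRIUM

Let the agents play, at each date, a Bayesian equilibrium of a fixed game given their current information. Their play need not settle down. Suppose that investing costs $p$, where $1/n\le p<1$, and pays 1 if $E$ occurs and everyone invests. In any equilibrium the sets on which the agents invest form a $p$-evident subprofile of $X^p$. In the largest equilibrium all agents invest on $C^q(E)$ whenever $2q-1\ge p$. By Theorem 3, the largest equilibrium can therefore alternate forever between full investment and none, although all agents learn $E$. We show that the equilibria that maximize the potential behave differently.

Each agent has a finite set of real actions. Let $V(\omega,a)$ be integrable in $\omega$ and supermodular in the action vector $a$, that is,

$$V(\omega,a\vee a')+V(\omega,a\wedge a')\ge V(\omega,a)+V(\omega,a').$$

The payoff of agent $i$ is $V(\omega,a)-pa_i$ plus an integrable term that does not depend on $a_i$, where $p$ is now any real number. This is a potential game in the sense of Monderer and Shapley (1996).

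A strategy of date $t$ for agent $i$ is an $\mathcal F_i^t$-measurable action $s_i$. A *maximizer* of date $t$ is a vector of such strategies that maximizes

$$\Psi_p(s)=\mathbb E\Big(V(\omega,s)-p\sum_is_i\Big).$$

Every maximizer is a Bayesian equilibrium for $\mathcal F^t$.

THEOREM 5. *For every learning process, maximizers exist at each date $t\le\infty$. If $s^t$ is a maximizer of date $t$ for each finite $t$, then $\limsup_ts^t$ and $\liminf_ts^t$ are maximizers of date $\infty$. For a given process and all but countably many $p$, the maximizer $s^\infty$ of date $\infty$ is unique, and almost surely $s^t=s^\infty$ for all large $t$.*

*Proof.* The function $\Psi_p$ is supermodular and is continuous under convergence in probability. Existence follows as in Lemma 1, with suprema in place of unions. Let $M_t(p)$ be the maximum at date $t$. By approximation, $M_t(p)\to M_\infty(p)$.

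If $g$ is a strategy vector of date $t$, then

$$\Psi_p(g\vee s^t)\ge\Psi_p(g)+\Psi_p(s^t)-\Psi_p(g\wedge s^t)\ge\Psi_p(g).$$

Start from $g=s^T$ and apply this at dates $T+1,T+2,\dots$ in order. We get $\Psi_p(\sup_{t\ge T}s^t)\ge M_T(p)$. Letting $T\to\infty$ shows that $\limsup_ts^t$ is a maximizer of date $\infty$. Exchanging $\vee$ and $\wedge$ gives the same for $\liminf_ts^t$.

The function $M_\infty$ is convex, so it is differentiable at all but countably many $p$. At such a point every maximizer $s$ of date $\infty$ has $\sum_i\mathbb E s_i=-M_\infty'(p)$. If $s$ and $s'$ are two of them, then so are $s\vee s'$ and $s\wedge s'$. These are ordered and have the same expected sum, so they are equal. Hence $s=s'$.

The upper and lower limits of $s^t$ therefore coincide. As the action sets are finite, $s^t$ is almost surely eventually constant. ∎
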